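# A Sharp Comparison of Lagrangian Dual Decision Rules for Multistage Stochastic Mixed-Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian dual decision rules give two lower bounds on the optimal value $\nu$ of a multistage stochastic mixed-integer program: a stagewise (SW) bound $\nu_R^{\rm SW}$ and a nonanticipative (NA) bound $\nu_R^{\rm NA}$. Daryalal, Bodur and Luedtke proved that, on a finite scenario tree, the NA basis functions can be chosen so that $\nu_R^{\rm SW}\le\nu_R^{\rm NA}$. We strengthen this theorem in two ways, for general distributions. First, under a rank condition, we characterize the NA bases that guarantee the inequality and determine their minimum size. Second, for Lipschitz cost-to-go functions we prove
$$\nu-\nu_R^{\rm NA}\le\delta+2\sqrt{C\,(\nu_R^{\rm NA}-\nu_R^{\rm SW})},$$
where the explicit constants $\delta$ and $C$ account for ties and near-ties in the SW subproblems. Both coefficients and the exponent in our general inequality are optimal. For arbitrary basis functions on a scenario tree with randomly perturbed costs, we deduce that the NA dual closes a guaranteed fraction of the expected SW gap, up to an explicit additive term.

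## 1. Introduction

In *multistage stochastic mixed-integer programming* (MSMIP), a planner alternates between observing random data and making decisions, some of which are integer. Optimal policies can rarely be computed, so a candidate policy is usually judged against a lower bound.

Daryalal et al. (2024) obtain such bounds from two Lagrangian duals. The *stagewise* (SW) dual relaxes the equations linking consecutive stages. The *nonanticipative* (NA) dual lets decisions use future information at a price. Both become finite-dimensional when the multipliers are restricted to linear combinations of basis functions, called *Lagrangian dual decision rules*. The main theorem of that paper concerns a finite scenario tree. Given $K_t$ SW basis functions at each stage $t$, it constructs $K_t+K_{t+1}$ NA basis functions at stage $t$ such that
$$\nu_R^{\rm SW}\le\nu_R^{\rm NA}.\tag{1}$$

An NA subproblem spans the whole horizon, whereas an SW subproblem involves one stage. Inequality (1) promises no gain in return for the larger subproblems. Nor does it say which other NA bases would serve. We address both questions.

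### 1.1. Related Literature

Three lines of work are relevant. The first concerns *Lagrangian duals of stochastic programs*. Dentcheva and Römisch (2004) proved the unrestricted version of (1) on scenario trees. Kuhn et al. (2011) and Bodur and Luedtke (2022) developed dual decision rules for linear problems. Daryalal et al. (2023) carried Lagrangian dual decision rules over to robust optimization.

The second is *information relaxation* (Brown et al. 2010). A penalty built from a suitable relaxation is known to give a bound no worse than that relaxation (Desai et al. 2013, Brown and Smith 2014). The closest recent result of this kind is Proposition 2 of Soheili et al. (2026), which orders a stagewise bound and a pathwise bound for Markov decision processes. Our Lemma 1 is the linear form of this argument, so we do not regard the mere extension of (1) to general distributions as new.

Less is known about strict improvement. Ye et al. (2014, Theorem 3(c)) quantify it when the Bellman inequalities have uniform slack, which can also be removed by shifting the approximate value function by a constant. Chen et al. (2020, Theorem 3.3) show that a dual iterate is exact if one more iteration improves it at no state and no stage. Neither result bounds the improvement from below in terms of the true optimality gap, and we know of no such bound for the two restricted duals.

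The third is *smoothed analysis* (Spielman and Teng 2004). The idea that random costs make near-ties unlikely comes from the isolation lemmas of Mulmuley et al. (1987) and Beier and Vöcking (2006). Lemma 3 adapts it to general compact sets.

### 1.2. Our Contributions

- **Characterization of dominating bases.** We give a linear condition that implies (1). Under a rank assumption, it is also necessary for (1) to hold for all costs, right-hand sides and recourse sets. We determine the smallest basis satisfying it, which is at most half the size of the earlier one (Theorem 1).
- **Guaranteed improvement.** We bound $\nu_R^{\rm NA}-\nu_R^{\rm SW}$ from below in terms of the gap to the optimal value of the integer problem itself. The proof exhibits an NA multiplier achieving this gain, obtained by shrinking the penalty that the SW multiplier induces (Theorem 2).
- **Arbitrary bases on scenario trees.** In the setting of (1), a random perturbation of the costs yields such a guarantee with no condition on the optimal multipliers (Theorem 3).
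- **Tightness.** The coefficients and the exponent in Theorem 2 cannot be improved (Proposition 1).

Section 2 introduces the model and its duals. Section 3 treats the choice of basis functions, Section 4 the size of the improvement, and Section 5 tightness. The lemmas are proved in the Appendix.

**Notation.** We write $[a]=\{1,\dots,a\}$. The history up to stage $t$ is $\boldsymbol\xi^t=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_t)$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\boldsymbol\xi^t]$. We suppress dependence on the history. Relations between random variables hold almost surely, and $a^+=\max\{a,0\}$.

## 2. Problem Statement

Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_T$ be random vectors with any joint distribution. The first may be deterministic. A sequence $(x_t)$ is *adapted* if each $x_t$ is a measurable function of $\boldsymbol\xi^t$. Given adapted data, and with $x_0=0$, consider
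$$\nu=\inf_{x\text{ adapted}}\Big\{\mathbb E\sum_{t\in[T]}c_t^\top x_t:\ A_tx_t+B_tx_{t-1}=b_t,\ x_t\in X_t,\ t\in[T]\Big\}.\tag{2}$$
The sets $X_t\subseteq\mathbb R^{n_t}$ contain the recourse and integrality constraints.

**Assumption 1.** Recourse is relatively complete: feasible decisions for stages before $t$ can always be extended to stage $t$.

**Assumption 2.** Each $X_t$ is a measurable, nonempty, compact random set. The matrices $A_t,B_t$ are essentially bounded. The quantities $c_t$, $b_t$ and $\max_{x\in X_t}\|x\|$ are square integrable, as are all multipliers and basis functions.

On a finite tree the integrability and essential boundedness requirements are automatic. Measurable selection (Rockafellar and Wets 1998, Chapter 14) provides a feasible policy and measurable versions of the minimizers used below.

We stack the stages into single vectors and define the random matrix $M$ by $(My)_t=A_ty_t+B_ty_{t-1}$. The trajectories feasible along a sample path form the set
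$$Y=\{y\in X_1\times\dots\times X_T:\ My=b\}.$$
Terms with index $T+1$ are zero.

### 2.1. Stagewise Lagrangian Dual

For an adapted multiplier $\pi$, define the reduced costs and the dual function by
$$\tilde c_t=c_t+A_t^\top\pi_t+\mathbb E_t[B_{t+1}^\top\pi_{t+1}],\qquad h_t(z)=\min_{x\in X_t}z^\top x,$$
$$Z^\pi=\sum_{t\in[T]}\big(h_t(\tilde c_t)-\pi_t^\top b_t\big),\qquad \mathfrak L^{\rm SW}(\pi)=\mathbb E Z^\pi.$$
Fix adapted minimizers $\hat x_t$ for $h_t(\tilde c_t)$, and put
$$r_t(x)=\tilde c_t^\top(x-\hat x_t).$$
This function is nonnegative on $X_t$.

Let $\Phi_t(\boldsymbol\xi^t)$ be a matrix whose $K_t$ columns $\Phi_{tk}$ are the stage-$t$ basis functions. The restricted SW bound is
$$\nu_R^{\rm SW}=\sup_{\pi\in\mathcal S(\Phi)}\mathfrak L^{\rm SW}(\pi),\qquad \mathcal S(\Phi)=\{(\Phi_t\beta_t)_{t\in[T]}:\beta_t\in\mathbb R^{K_t}\}.$$

### 2.2. Nonanticipative Lagrangian Dual

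An NA multiplier $\gamma$ may depend on the whole sample path. It is *centered* if $\mathbb E_t\gamma_t=0$ for all $t$. For centered $\gamma$, let
$$\mathfrak L^{\rm NA}(\gamma)=\mathbb E\min_{y\in Y}(c+\gamma)^\top y.$$
Given matrices $\Psi_t(\boldsymbol\xi^T)$ with $K'_t$ columns, the restricted NA bound is
$$\nu_R^{\rm NA}=\sup_{\gamma\in\mathcal N(\Psi)}\mathfrak L^{\rm NA}(\gamma),\qquad \mathcal N(\Psi)=\{((\Psi_t-\mathbb E_t\Psi_t)\alpha_t)_{t\in[T]}:\alpha_t\in\mathbb R^{K'_t}\}.$$
These are the restricted duals of Daryalal et al. (2024). Both values are at most $\nu$ by weak duality.

## 3. Choice of Basis Functions

Every SW multiplier $\pi$ induces a centered NA multiplier $\Gamma\pi$, given by
$$(\Gamma\pi)_t=\mathbb E_t[B_{t+1}^\top\pi_{t+1}]-B_{t+1}^\top\pi_{t+1}.$$

**Lemma 1.** *For every $y\in Y$,*
$$(c+\Gamma\pi)^\top y=Z^\pi+\sum_{t\in[T]}r_t(y_t).$$
*In particular, $\mathfrak L^{\rm NA}(\Gamma\pi)\ge\mathfrak L^{\rm SW}(\pi)$.*

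The NA subproblems retain the state equations, so different multipliers can have the same effect. Let $\Theta$ be the random orthogonal projection onto $\ker M$.

**Lemma 2.** *If $\gamma,\gamma'$ are centered and $\Theta\gamma=\Theta\gamma'$, then $\mathfrak L^{\rm NA}(\gamma)=\mathfrak L^{\rm NA}(\gamma')$.*

We say that $\Psi$ *covers* $\pi$ if $\Theta\Gamma\pi\in\Theta\mathcal N(\Psi)$. It covers $\Phi$ if it covers every $\pi\in\mathcal S(\Phi)$. This condition does not involve $c$, $b$ or $X$. The basis of Daryalal et al. (2024) covers $\Phi$, because its stage-$t$ functions include the columns of $B_{t+1}^\top\Phi_{t+1}$.

If $\Psi$ covers $\pi$, then Lemma 2 and linearity give
$$\nu_R^{\rm NA}\ge\mathfrak L^{\rm NA}(\lambda\Gamma\pi)\qquad\text{for all }\lambda\in\mathbb R.\tag{3}$$

**Theorem 1.** *Fix the distribution, the matrices $A_t,B_t$, and the basis $\Phi$.*

*(a) If $\Psi$ covers $\Phi$, then $\nu_R^{\rm SW}\le\nu_R^{\rm NA}$ for all $(c,b,X)$ satisfying Assumptions 1 and 2.*

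*(b) Suppose every $A_t$ has an essentially bounded right inverse. If $\Psi$ does not cover $\Phi$, then for every $R>0$ there are such data with $\nu_R^{\rm SW}=\nu=0$ and $\nu_R^{\rm NA}\le-R$.*

*(c) The minimum of $\sum_tK'_t$ over all $\Psi$ covering $\Phi$ is*
$$K^\star=\dim\Theta\Gamma\mathcal S(\Phi).$$
*It is attained by taking each $\Psi_t$ to consist of some of the columns of $B_{t+1}^\top\Phi_{t+1}$.*

*Proof.* Part (a) follows from Lemma 1 and (3) with $\lambda=1$.

For (b), choose $\pi\in\mathcal S(\Phi)$ that is not covered. The space $\Theta\mathcal N(\Psi)$ is finite-dimensional and hence closed in $L^1$. By the Hahn–Banach theorem, there is a bounded random vector $z$ with $\mathbb E[z^\top\Theta\Gamma\pi]=R$ that annihilates this space. Then $y=\Theta z$ is bounded and satisfies
$$My=0,\qquad \mathbb E[(\Gamma\pi)^\top y]=R,\qquad \mathbb E[\gamma^\top y]=0\quad\text{for all }\gamma\in\mathcal N(\Psi).$$

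Let $A_t^\dagger=A_t^\top(A_tA_t^\top)^{-1}$. This is the right inverse of least norm, so it is essentially bounded. Define
$$b_t=0,\qquad c_t=-A_t^\top\pi_t-\mathbb E_t[B_{t+1}^\top\pi_{t+1}],\qquad X_t=[-R_t,R_t]^{n_t}.$$
Choose the constants $R_t$ successively, large enough that $y_t\in X_t$ and $-A_t^\dagger B_tX_{t-1}\subseteq X_t$. Both assumptions then hold.

All reduced costs at $\pi$ vanish, so $\mathfrak L^{\rm SW}(\pi)=0$. The zero policy is feasible and has zero cost. Weak duality therefore gives $\nu_R^{\rm SW}=\nu=0$. On the other hand, $y\in Y$ and $c=-\Gamma\pi-M^\top\pi$. For every $\gamma\in\mathcal N(\Psi)$, it follows that
$$\mathfrak L^{\rm NA}(\gamma)\le\mathbb E[(c+\gamma)^\top y]=-R.$$

For (c), every cover satisfies $\sum_tK'_t\ge\dim\Theta\mathcal N(\Psi)\ge K^\star$. Conversely, let $\pi^{tk}$ equal $\Phi_{tk}$ at stage $t$ and zero elsewhere. The vectors $\Theta\Gamma\pi^{tk}$ span $\Theta\Gamma\mathcal S(\Phi)$, so $K^\star$ of them form a basis. None of these has $t=1$, since $\Gamma\pi^{1k}=0$. For each selected pair $(t,k)$, include $B_t^\top\Phi_{tk}$ in $\Psi_{t-1}$. The centered multiplier generated by this column is $-\Gamma\pi^{tk}$, so the resulting $\Psi$ covers $\Phi$. ∎

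The hypothesis in (b) holds, for example, when each state equation has its own slack or copy variable. The number $K^\star$ is the rank of the Gram matrix of the vectors $\Theta\Gamma\pi^{tk}$. It is at most $\sum_{t\ge2}K_t$, compared with $K_1+2\sum_{t\ge2}K_t$ for the earlier construction.

The saving can be larger. Take deterministic $B_t$, $m$ state equations and $\ell$ observations per stage, and SW multipliers affine in the history. The earlier construction has order $m\ell T^2$ functions. Here $K^\star\le m\ell(T-1)$, because centering removes past observations, as in Proposition 1 of Daryalal et al. (2024). The same NA basis covers every multiplier of the form $g_t(\boldsymbol\xi^{t-1})+\beta_t\boldsymbol\xi_t$, with arbitrary square-integrable $g_t$.

The projection $\Theta$ also allows penalties to be moved between variables. Consider the inventory balance $i_t=i_{t-1}+u_{t-1}-\boldsymbol\xi_t$ with independent demands. On $\ker M$ we have $i_t+u_t=\sum_{k\le t}u_k$. Hence a basis that applies future demands only to the production variables $u_k$ covers all affine SW rules.

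## 4. Bound Comparison

### 4.1. States and Cost-to-Go Functions

Write $B_{t+1}=\bar B_{t+1}S_t$, where $\bar B_{t+1}$ is essentially bounded and $S_t$ is deterministic with rows $a_{tj}^\top$, $j\in[d_t]$. The choice $S_t=I$ is always available. We call $S_tx_t$ the *state*. In this section we assume that the range of $a_{tj}^\top x$ over $X_t$ has length at most a constant $D_{tj}$.

A *subsolution* is a family of Borel functions $V_t(s,\boldsymbol\xi^t)$, with $V_1$ independent of $s$, such that
$$V_t(S_{t-1}y_{t-1})\le c_t^\top y_t+\bar V_{t+1}(S_ty_t)\qquad\text{for all }y\in Y,\ t\in[T].\tag{4}$$
Here $\bar V_{t+1}(s)=\mathbb E_tV_{t+1}(s)$ is computed with a regular conditional distribution. We require $|V_t|$ to be bounded on $S_{t-1}X_{t-1}$ by an integrable random variable. The *value* of the subsolution is $v=\mathbb EV_1$.

Two examples matter. If the exact cost-to-go functions are finite on the sets $S_{t-1}X_{t-1}$, they form a subsolution with $v=\nu$, by the dynamic programming principle (Evstigneev 1976). In any case, for $\rho>0$ we may use
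$$V_t(s)=\min_{x\in X_t}\big\{c_t^\top x+\rho\|A_tx+\bar B_ts-b_t\|_1+\bar V_{t+1}(S_tx)\big\},\tag{5}$$
a regularization of the type used by Zhang and Sun (2022). This function is Lipschitz in $\|\cdot\|_1$ with modulus $\rho\|\bar B_t\|_{1\to1}$, whatever the horizon. Its value is that of the model in which violations of the state equations cost $\rho$ per unit. It equals $\nu$ when this penalty is exact.

Subsolutions appear only in the analysis. Neither dual needs to compute one.

### 4.2. A Guaranteed Improvement

Fix an adapted $\pi$ and a subsolution, and let $\Delta_t=V_{t+1}-\bar V_{t+1}$. For $t<T$ and $j\in[d_t]$, suppose that nonnegative constants $L_{tj},\phi_{tj},p_{tj}$ satisfy the following conditions.

**(H1)** For all $x\in X_t$,
$$\Delta_t(S_t\hat x_t)-\Delta_t(S_tx)\le\sum_{j\in[d_t]}L_{tj}\,|a_{tj}^\top(x-\hat x_t)|.$$

**(H2)** For each $(t,j)$, we can write $\tilde c_t=u+\zeta a_{tj}$ and find a $\sigma$-field $\mathcal H$ for which $u$ and $X_t$ are measurable. The conditional law of the scalar $\zeta$ given $\mathcal H$ assigns mass at most $\phi_{tj}\ell+p_{tj}$ to every interval of length $\ell$.

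If $V_{t+1}$ is $\Lambda$-Lipschitz in $\|\cdot\|_1$, then (H1) holds for every $\pi$ with $L_{tj}=2\Lambda$. Condition (H2) always holds with $(\phi_{tj},p_{tj})=(0,1)$. It holds with $p_{tj}=0$ when $\zeta$ has a conditional density bounded by $\phi_{tj}$. Define
$$\delta=\sum_{t<T}\sum_{j\in[d_t]}p_{tj}L_{tj}D_{tj},\qquad C=\sum_{t<T}\Big(\sum_{j\in[d_t]}L_{tj}\sqrt{\phi_{tj}D_{tj}}\Big)^2.$$

We measure near-ties in an SW subproblem by the second difference
$$F_{tj}(\varepsilon)=2h_t(\tilde c_t)-h_t(\tilde c_t+\varepsilon a_{tj})-h_t(\tilde c_t-\varepsilon a_{tj}),\qquad\varepsilon\ge0.$$

**Lemma 3.** *(a) We have $0\le F_{tj}(\varepsilon)\le\varepsilon D_{tj}$, and*
$$\varepsilon|a_{tj}^\top(x-\hat x_t)|-r_t(x)\le F_{tj}(\varepsilon)\qquad\text{for all }x\in X_t.$$
*(b) Under (H2), $\mathbb EF_{tj}(\varepsilon)\le D_{tj}(\phi_{tj}\varepsilon^2+p_{tj}\varepsilon)$.*

We now state the main result.

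**Theorem 2.** *Suppose $\Psi$ covers $\pi$, and (H1) and (H2) hold for a subsolution of value $v$. Then $I=\nu_R^{\rm NA}-\mathfrak L^{\rm SW}(\pi)$ is nonnegative and*
$$v-\nu_R^{\rm NA}\le\delta+2\sqrt{CI}.\tag{6}$$
*Consequently, with $G=(v-\mathfrak L^{\rm SW}(\pi)-\delta)^+$,*
$$I\ge\big(\sqrt{G+C}-\sqrt C\big)^2.\tag{7}$$
*In particular, if $v=\nu$ and $\pi$ is optimal for the restricted SW dual, then*
$$\nu-\nu_R^{\rm NA}\le\delta+2\sqrt{C\,(\nu_R^{\rm NA}-\nu_R^{\rm SW})}.$$

*Proof.* Lemma 1 and (3) give $I\ge0$. We prove (6) by evaluating the NA dual at the shrunken multiplier $\lambda\Gamma\pi$, where $0<\lambda<1$. Its objective is a convex combination of $c^\top y$ and $(c+\Gamma\pi)^\top y$, which we treat in turn.

We first bound the original cost of a trajectory $y\in Y$. Summing (4) over $t$ gives
$$c^\top y\ge V_1+\sum_{t<T}\Delta_t(S_ty_t).$$
Put $W=V_1+\sum_{t<T}\Delta_t(S_t\hat x_t)$. Since $\hat x_t$ depends only on $\boldsymbol\xi^t$, we have $\mathbb E_t\Delta_t(S_t\hat x_t)=0$, and so $\mathbb EW=v$. This step does not require $\hat x$ to satisfy the state equations. By (H1),
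$$c^\top y\ge W-\sum_{t<T}\sum_jL_{tj}|a_{tj}^\top(y_t-\hat x_t)|.\tag{8}$$

We next offset the last sum against the terms $r_t(y_t)$ in Lemma 1. For each $t<T$ with $d_t>0$, choose weights $w_{tj}>0$ summing to one, and set
$$\varepsilon_{tj}=\frac{(1-\lambda)L_{tj}}{\lambda w_{tj}}.$$
Multiply (8) by $1-\lambda$, add $\lambda$ times the identity of Lemma 1, and discard any unused terms $r_t\ge0$. This yields
$$\begin{aligned}(c+\lambda\Gamma\pi)^\top y&\ge(1-\lambda)W+\lambda Z^\pi-\lambda\sum_{t<T}\sum_jw_{tj}\Big(\varepsilon_{tj}|a_{tj}^\top(y_t-\hat x_t)|-r_t(y_t)\Big)\\&\ge(1-\lambda)W+\lambda Z^\pi-\lambda\sum_{t<T}\sum_jw_{tj}F_{tj}(\varepsilon_{tj}),\end{aligned}$$
where the second inequality is Lemma 3(a). The last expression does not depend on $y$. Minimizing over $Y$, taking expectations and using (3), we obtain
$$\nu_R^{\rm NA}\ge\mathfrak L^{\rm NA}(\lambda\Gamma\pi)\ge(1-\lambda)v+\lambda\mathfrak L^{\rm SW}(\pi)-\lambda\sum_{t<T}\sum_jw_{tj}\,\mathbb EF_{tj}(\varepsilon_{tj}).\tag{9}$$
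So far (H2) has not been used.

By Lemma 3(b), the term subtracted in (9) is at most
$$(1-\lambda)\delta+\frac{(1-\lambda)^2}{\lambda}\sum_{t<T}\sum_j\frac{\phi_{tj}D_{tj}L_{tj}^2}{w_{tj}}.$$
The infimum of the double sum over the weights is $C$. To see this, take $w_{tj}$ proportional to $L_{tj}\sqrt{\phi_{tj}D_{tj}}$, passing to a limit if some of these numbers vanish. Therefore
$$\nu_R^{\rm NA}\ge\mathfrak L^{\rm NA}(\lambda\Gamma\pi)\ge(1-\lambda)(v-\delta)+\lambda\mathfrak L^{\rm SW}(\pi)-\frac{(1-\lambda)^2}{\lambda}C.\tag{10}$$

Finally, put $\theta=(1-\lambda)/\lambda$ and rearrange (10) as
$$v-\delta-\nu_R^{\rm NA}\le I/\theta+\theta C.$$
Taking the infimum over $\theta>0$ proves (6). It follows that $G\le I+2\sqrt{CI}$, or equivalently $G+C\le(\sqrt I+\sqrt C)^2$. This is (7). ∎

For $G>0$, the right side of (7) is at least $G^2/(2G+4C)$. If also $C>0$, then (10) shows that the guarantee is already achieved by the multiplier $\sqrt{C/(C+G)}\;\Gamma\pi$. When $v=\nu$, inequality (6) also gives an *upper* bound on $\nu$ from two lower bounds, without simulating a feasible policy.

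### 4.3. Continuous Distributions

Condition (H2) can hold with $p_{tj}=0$ even when all costs are deterministic. Suppose the process is Gaussian, $\pi$ is affine in the history, and $c,A,B,X$ are deterministic. The right-hand sides may depend nonlinearly on the history. Then $\tilde c_t$ is Gaussian, with a covariance matrix $\Sigma$ computable from the coefficients of $\pi$.

If $a=a_{tj}$ is nonzero and lies in the range of $\Sigma$, set
$$\zeta=\frac{a^\top\Sigma^\dagger\tilde c_t}{a^\top\Sigma^\dagger a},\qquad u=\tilde c_t-\zeta a,$$
where $\Sigma^\dagger$ is the pseudoinverse. These variables are jointly Gaussian and uncorrelated, hence independent. Thus (H2) holds with $p_{tj}=0$ and $\phi_{tj}$ equal to the peak of a normal density of variance $1/(a^\top\Sigma^\dagger a)$.

Random prices give constants that are uniform in $\pi$. Call an instance *$(d,D,\Lambda)$-regular* if $d_t\le d$, $D_{tj}\le D$, and some subsolution of value $\nu$ is $\Lambda$-Lipschitz in $\|\cdot\|_1$ on the sets $S_tX_t$. Given a density bound $\phi$, write
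$$C_0=4Td^2\Lambda^2\phi D.$$

**Corollary 1.** *Consider a $(d,D,\Lambda)$-regular instance with $\boldsymbol\xi_t=(\eta_t,\zeta_t)$ and $c_t=c_t^0+S_t^\top\zeta_t$. Suppose $c^0,A,B,X,\Phi$ depend only on the process $\eta$. Suppose the $\zeta_{tj}$ are mutually independent, independent of $\eta$, and have densities bounded by $\phi$. If $\Psi$ covers $\Phi$ and $G=\nu-\nu_R^{\rm SW}$, then*
$$\nu_R^{\rm NA}-\nu_R^{\rm SW}\ge\big(\sqrt{G+C_0}-\sqrt{C_0}\big)^2.$$
*Thus the NA bound is strictly better unless the SW bound already equals $\nu$. If the first stage is instead deterministic, the inequality holds with $G=(\nu-\nu_R^{\rm SW}-2d\Lambda D)^+$.*

*Proof.* For $\pi\in\mathcal S(\Phi)$, independence shows that $\tilde c_t-S_t^\top\zeta_t$ depends only on $\eta$. Let $\mathcal H$ be generated by $\eta$ and all shocks other than $\zeta_{tj}$. Then (H2) holds with constants $(\phi,0)$. At a deterministic first stage, use $(0,1)$ instead. Apply Theorem 2 with $L_{tj}=2\Lambda$ along a maximizing sequence for the restricted SW dual. ∎

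If $G\ge gT$ for some $g>0$, the improvement is at least
$$\frac{g}{2g+16d^2\Lambda^2\phi D}\;G.\tag{11}$$
This fraction does not depend on the horizon or the basis functions.

### 4.4. Scenario Trees with Arbitrary Basis Functions

Corollary 1 requires some randomness that the SW basis does not use. We now return to the setting of (1) and allow $\Phi$ to depend on the history in any way.

Fix a finite scenario tree. Let $\Omega_t$ be its set of stage-$t$ nodes and $P_\omega$ the probability of node $\omega$. Put
$$N_t=|\Omega_t|,\qquad \chi_t=\sum_{\omega\in\Omega_t}P_\omega^2.$$
Suppose that at every node the convex hull of $X_t$ is a polytope with at most $N_X$ vertices. Such an $N_X$ exists for bounded mixed-integer linear sets.

After the data and $\Phi$ have been fixed, perturb the cost at each node $\omega\in\Omega_t$ by $S_t^\top\zeta_\omega$. All coordinates $\zeta_{\omega j}$ are bounded and independent, with densities at most $\phi$. Both duals are then optimized on the perturbed instance. We write $\mathsf E$ for expectation over the perturbation and keep $\mathbb E$ for expectation over the tree.

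The optimal multiplier now depends on the perturbation, so we need a version of Lemma 3(b) that is uniform in $\pi$. Define
$$p_t=\min\Big\{1,\ 4\sqrt{(K_t+K_{t+1})\,\chi_t\ln(4N_tN_X)}\Big\}.$$

**Lemma 4.** *For every $\varepsilon\ge0$,*
$$\mathsf E\sup_{\pi\in\mathcal S(\Phi)}\mathbb EF_{tj}(\varepsilon)\le D_{tj}(\phi\varepsilon^2+p_t\varepsilon).$$

**Theorem 3.** *Let $\Phi$ be arbitrary, let $\Psi$ cover it, and suppose the perturbed instance is almost surely $(d,D,\Lambda)$-regular. Put*
$$\delta_0=2d\Lambda D\sum_{t<T}p_t,\qquad G=\big(\mathsf E[\nu-\nu_R^{\rm SW}]-\delta_0\big)^+.$$
*Then*
$$\mathsf E[\nu_R^{\rm NA}-\nu_R^{\rm SW}]\ge\big(\sqrt{G+C_0}-\sqrt{C_0}\big)^2.$$

*Proof.* Covering does not depend on the costs. Hence, for almost every perturbation, (9) holds for all $\pi\in\mathcal S(\Phi)$ with $v=\nu$, $L_{tj}=2\Lambda$ and $w_{tj}=1/d_t$. The resulting numbers $\varepsilon_{tj}$ do not depend on the perturbation.

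Replace each $\mathbb EF_{tj}(\varepsilon_{tj})$ in (9) by its supremum over $\mathcal S(\Phi)$. Then take the supremum of $\mathfrak L^{\rm SW}(\pi)$ and apply $\mathsf E$. By Lemma 4,
$$\mathsf E\nu_R^{\rm NA}\ge(1-\lambda)(\mathsf E\nu-\delta_0)+\lambda\,\mathsf E\nu_R^{\rm SW}-\frac{(1-\lambda)^2}{\lambda}C_0$$
for every $\lambda\in(0,1)$. The last step of the proof of Theorem 2 now applies to these expected values. ∎

Suppose every nonterminal node has $k\ge2$ equally likely children, so that $\chi_t=k^{1-t}$. If $K_t$ grows polynomially in $t$ and $N_X$ is fixed, then $\sum_tp_t$ is bounded independently of $T$. For fixed $d,D,\Lambda,\phi$, an expected SW gap that grows linearly in $T$ therefore forces an expected NA improvement that also grows linearly. The guaranteed fraction is again (11).

If no Lipschitz subsolution of value $\nu$ is available, we may use (5). Corollary 1 and Theorem 3 then hold, with the same proofs, when $\nu$ is replaced by the value of the penalized model and $\Lambda$ by its Lipschitz modulus.

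## 5. Tightness of the Bound

**Proposition 1.** *In (6), neither the coefficient $1$ of $\delta$ nor the coefficient $2$ of $\sqrt{CI}$ can be reduced. The exponent $1/2$ of $I$ cannot be increased, even with a factor depending on $C$. This remains true when $v=\nu$, $\pi$ is optimal, and $\Psi$ is the basis of Daryalal et al. (2024).*

*Proof.* Take two stages with $x_1,x_2\in\{0,1\}$, the single state equation $x_2-x_1=0$, and costs $c_1=\zeta$ and $c_2=\eta$. Assume $\mathbb E[\eta\mid\zeta]=0$, and let the SW multiplier be a constant $\beta$. The associated NA basis functions are constant and vanish on centering. The exact cost-to-go functions give $\Delta_1(s)=\eta s$, and
$$\nu=\mathbb E\min\{0,\zeta\},\qquad \nu_R^{\rm NA}=\mathbb E\min\{0,\zeta+\eta\},$$
$$\mathfrak L^{\rm SW}(\beta)=\mathbb E\min\{0,\zeta-\beta\}+\mathbb E\min\{0,\eta+\beta\}.$$
Fix $L>0$ and $q\in(0,1/2]$. Let $U$ equal $-L$ with probability $1-q$ and $L(1-q)/q$ with probability $q$, so that $\mathbb EU=0$.

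First take $\zeta=0$ and $\eta=U$. Then $\nu=0$ and $\mathfrak L^{\rm SW}(0)=\nu_R^{\rm NA}=-(1-q)L$. Hence $\beta=0$ is optimal and $I=0$. With $\hat x_1=0$, the hypotheses hold with $L_{11}=L$, $D_{11}=1$ and $(\phi_{11},p_{11})=(0,1)$. Thus $\delta=L$ and
$$\nu-\nu_R^{\rm NA}=(1-q)\delta.$$
Letting $q\to0$ proves the first claim.

Next let $\zeta$ be uniform on $[-1/(2\phi),1/(2\phi)]$ and independent of $U$. For $0<\tau\le\min\{L,1/(2\phi)\}$, set
$$\eta=\operatorname{sgn}(\zeta)\,\mathbf 1\{|\zeta|\le\tau\}\,U.$$
Both $\zeta$ and $\eta$ are symmetric. The identity $\min\{0,-a\}=\min\{0,a\}-a$ shows that the concave function $\mathfrak L^{\rm SW}$ is even, so $\beta=0$ is again optimal.

Now $\hat x_1=\mathbf 1\{\zeta<0\}$ and
$$\Delta_1(\hat x_1)-\Delta_1(1-\hat x_1)=-U\,\mathbf 1\{|\zeta|\le\tau\}\le L.$$
The hypotheses therefore hold with $\delta=0$ and $C=\phi L^2$. Direct calculation gives
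$$\nu-\nu_R^{\rm SW}=\tfrac12\mathbb E|\eta|=2(1-q)\phi\tau L,$$
$$I=\mathbb E\big[\min\{|\zeta|,|\eta|\}\mathbf 1\{\zeta\eta<0\}\big]=(1-q)\phi\tau^2.$$
Consequently,
$$\frac{\nu-\nu_R^{\rm NA}}{\sqrt{CI}}=\sqrt{1-q}\,\Big(2-\frac\tau L\Big).$$
As $q,\tau\to0$, this ratio tends to $2$, while $I\to0$ and $C$ stays fixed. This proves the other two claims. ∎

Concatenating independent copies multiplies $\delta$, $C$ and all gaps by the number of copies, so (6) is tight for every even horizon. If (H1) is strengthened to a two-sided Lipschitz condition on $\Delta_t$, the choice $q=1/2$ shows that the exponent is still optimal and the coefficient of $\sqrt{CI}$ must be at least $\sqrt2$. The first example also shows that covering alone cannot guarantee strict improvement. Some control of ties is necessary.

## 6. Conclusion

We characterized, under a rank condition, the NA bases that dominate a given SW basis, and found the smallest one. We also replaced the weak ordering of the two bounds by a sharp inequality involving the true optimal value. When cost-to-go functions are Lipschitz and ties in the stagewise subproblems are unlikely, a large SW gap forces a large NA improvement. Random cost perturbations provide this control for arbitrary bases on scenario trees. We have not measured the constants on application instances, and doing so would show how useful (6) is as a numerical certificate.

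## Appendix A. Proof of Lemma 1

The definitions give $\tilde c=c+\Gamma\pi+M^\top\pi$. For $y\in Y$ we have $My=b$, and therefore
$$(c+\Gamma\pi)^\top y=\tilde c^\top y-\pi^\top b=Z^\pi+\sum_tr_t(y_t).$$
Since each $r_t(y_t)$ is nonnegative, minimizing over $Y$ and taking expectations proves the inequality. ∎

## Appendix B. Proof of Lemma 2

Let $x^0$ be a feasible policy. For $y\in Y$, the vector $y-x^0$ lies in $\ker M$, to which $\gamma-\gamma'$ is orthogonal. Hence
$$\min_{y\in Y}(c+\gamma)^\top y-\min_{y\in Y}(c+\gamma')^\top y=(\gamma-\gamma')^\top x^0.$$
The right side has mean zero, because $x^0$ is adapted and square integrable and $\gamma-\gamma'$ is centered. ∎

## Appendix C. Proof of Lemma 3

We omit the indices $t,j$. Define
$$m_\pm=\max_{x\in X}\{\mp\varepsilon a^\top(x-\hat x)-r(x)\}=h(\tilde c)\pm\varepsilon a^\top\hat x-h(\tilde c\pm\varepsilon a).$$
Taking $x=\hat x$ shows that both numbers are nonnegative. For every $x\in X$, it follows that
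$$\varepsilon|a^\top(x-\hat x)|-r(x)\le\max\{m_+,m_-\}\le m_++m_-=F(\varepsilon).$$

Now take any decomposition $\tilde c=u+\zeta a$ and let $f(z)=h(u+za)$. This function is concave, and its slopes lie between $\min_Xa^\top x$ and $\max_Xa^\top x$. Its distributional second derivative is therefore $-\mu$, for a nonnegative measure $\mu$ of total mass at most $D$. We have
$$F(\varepsilon)=\int_0^\varepsilon\big(f'(\zeta-s)-f'(\zeta+s)\big)\,ds=\int_{\mathbb R}\int_0^\varepsilon\mathbf 1\{|\zeta-z|<s\}\,ds\,\mu(dz).$$
This lies in $[0,\varepsilon D]$, which completes (a).

For (b), use the decomposition in (H2). The function $f$, and hence $\mu$, is $\mathcal H$-measurable. Integrating against the conditional law of $\zeta$ and applying Tonelli's theorem gives
$$\mathbb E[F(\varepsilon)\mid\mathcal H]\le\mu(\mathbb R)\int_0^\varepsilon(2\phi s+p)\,ds\le D(\phi\varepsilon^2+p\varepsilon).\qquad∎$$

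## Appendix D. Proof of Lemma 4

We use three standard facts. In the first two, the $\sigma_\omega$ are independent uniform signs, independent of all other variables. See Boucheron et al. (2013) for these two and Edelsbrunner (1987, Chapter 1) for the third.

1. For finitely many independent bounded processes $Z_\omega(\beta)$ on a countable index set,
$$\mathsf E\sup_\beta\sum_\omega\big(Z_\omega(\beta)-\mathsf EZ_\omega(\beta)\big)\le2\,\mathsf E\sup_\beta\sum_\omega\sigma_\omega Z_\omega(\beta).$$
2. For a finite set $\mathcal Z$ of vectors,
$$\mathsf E\max_{z\in\mathcal Z}\sigma^\top z\le\max_{z\in\mathcal Z}\|z\|_2\sqrt{2\ln|\mathcal Z|}.$$
3. Any $H$ affine functions on $\mathbb R^K$ realize at most $\sum_{i=0}^K2^i\binom Hi\le(2H+1)^K$ sign vectors in $\{-,0,+\}^H$.

If $p_t=1$, the claim follows from Lemma 3(a). Otherwise, write $K=K_t+K_{t+1}$, $N=N_t$ and $D=D_{tj}$. The stage-$t$ reduced costs depend on $\pi$ only through $\beta=(\beta_t,\beta_{t+1})\in\mathbb R^K$, and they are affine in $\beta$.

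Let $f_\omega(\beta)\in[0,\varepsilon D]$ be the value of $F_{tj}(\varepsilon)$ at node $\omega$. The function $f_\omega$ depends on the perturbation only through $\zeta_\omega$, so these functions are independent. They are also continuous, so we may restrict all suprema to rational $\beta$. For fixed $\beta$, condition on the coordinates of $\zeta_\omega$ other than $j$. The calculation in Appendix C then gives
$$\mathsf Ef_\omega(\beta)\le D\phi\varepsilon^2.\tag{12}$$

Fix the perturbation and a level $s$. We count the vectors $(\mathbf 1\{f_\omega(\beta)>s\})_{\omega\in\Omega_t}$ obtained as $\beta$ varies. At each node, $f_\omega$ involves three linear minimizations over at most $N_X$ vertices. Their minimizers are determined by the signs of at most $3NN_X^2/2$ affine functions in total, one for each node, minimization and pair of vertices.

By Fact 3, these signs partition $\mathbb R^K$ into at most $(3NN_X^2+1)^K$ sets. On each set, every $f_\omega$ agrees with an affine function. A second application of Fact 3 bounds the number of indicator vectors by
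$$(3NN_X^2+1)^K(2N+1)^K\le(4NN_X)^{2K}.$$

Each vector $(P_\omega\mathbf 1\{f_\omega(\beta)>s\})_\omega$ has Euclidean norm at most $\sqrt{\chi_t}$. Apply Fact 1, and then Fact 2 conditionally on the perturbation. This gives
$$\mathsf E\sup_\beta\sum_\omega P_\omega\Big(\mathbf 1\{f_\omega(\beta)>s\}-\mathsf E\mathbf 1\{f_\omega(\beta)>s\}\Big)\le4\sqrt{K\chi_t\ln(4NN_X)}=p_t.$$

Finally, $f_\omega(\beta)=\int_0^{\varepsilon D}\mathbf 1\{f_\omega(\beta)>s\}\,ds$. The supremum of an integral is at most the integral of the supremum, so
$$\mathsf E\sup_\beta\sum_\omega P_\omega\big(f_\omega(\beta)-\mathsf Ef_\omega(\beta)\big)\le\varepsilon Dp_t.$$
Combining this with (12) and $\sum_\omega P_\omega=1$ proves the lemma. ∎
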